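# The Exact Detection Boundary for Common Microstructure Noise in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a factor structure in microstructure noise can be detected from one day of asynchronous prices on many assets. The frictionless prices form an arbitrary continuous Itô semimartingale with bounded coefficients. Trades arrive independently at known constant rates. The idiosyncratic noise is conditionally independent with known variance bounds, and the noise factors are exogenous, with geometric autocorrelations and diffuse loadings. Our growth conditions require the noise bounds to dominate short-run price changes and near-simultaneous trades to be numerous.

Suppose that $p$ assets trade about $n$ times each, that the idiosyncratic noise variance is at most $\omega^2$, and that a noise factor contributes variance $\gamma^2$ per asset and renews itself $H$ times a day. A uniformly consistent test then exists if and only if $\liminf n\gamma^2\omega^{-2}\sqrt{p/H}\ge1$ and $\gamma^2H^{3/2}\to\infty$. The result allows heterogeneous assets, and it holds even when most pairs of assets never trade at the same time. When the first condition is the binding one, we also obtain the exact minimax error below the threshold and estimate the strengths of the factors above it.

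**Keywords:** Microstructure noise; dual factor model; asynchronous trading; high-dimensional testing; phase transition.

**JEL Classification:** C12, C38, C58.

## 1 Introduction

We study whether microstructure noise that is common across assets can be told apart from idiosyncratic noise and from systematic risk. Bollerslev, Meddahi, and Nyawa (2019) (henceforth BMN) base their large covolatility estimator on two factor structures, one in the frictionless returns and one in the noise. The distinction matters for risk measurement, because common noise survives diversification. We give a necessary and sufficient condition for the second structure to be detectable, together with tests that attain it.

To fix ideas, let the $p$-dimensional frictionless log-price follow

$$dX^*_s=\mu_s\,ds+\sigma_s\,dW_s,\qquad 0\le s\le1. \tag{1}$$

The day has $T$ time stamps, and $X^*_{it}$ denotes the price of asset $i$ at time $t/T$. If the asset trades at stamp $t$, we record

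$$X_{it}=X^*_{it}+c_ig_t+\eta_{it}. \tag{2}$$

Here $g_t$ is a vector of noise factors, $c_i$ is a row of unknown loadings, and $\eta_{it}$ is idiosyncratic. The null hypothesis is that every $c_i$ is zero.

BMN motivate (2) by commonality in liquidity, citing Hasbrouck and Seppi (2001). They support it with the signature plot of the average return and with the eigenvalues of a rescaled realized covariance matrix. This evidence does not amount to a test. Co-moving spreads make the *sizes* of the errors co-move without making the errors correlated. The signature plot sees only the average loading, and the eigenvalues also reflect the price factors.

Later work has concentrated on estimation. Li, Chen, and Linton (2026) consistently estimate both sets of factors by double principal components. Chang, Hu, Liu, and Tang (2024) obtain optimal estimators of a large noise covariance matrix from pairwise synchronous observations. Voev and Lunde (2007) and Ubukata and Oya (2009) study cross-dependence in the noise for a fixed number of assets. To our knowledge, no detection boundary is available for (1)–(2).

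Sharp thresholds are known for simpler data. Baik, Ben Arous, and Péché (2005) found the eigenvalue transition for spiked covariance matrices, and Onatski, Moreira, and Hallin (2013) derived the power envelope below it for independent Gaussian vectors. Cycle counts, combined with the second-moment argument of Janson (1995), give such results for random graphs (Mossel, Neeman, and Sly, 2015) and spiked matrices (Banerjee and Ma, 2018). Stephan and Zhu (2024) obtain a related threshold for sparsely observed low-rank matrices.

We also use cycle counts. The new difficulty is the latent price. It is nonstationary and may be perfectly correlated across assets. Its movement between two trades can be far larger than the common noise that we are looking for. We remove it with a filter based on the non-overlapping increments of Li and Linton (2022), and we control what remains through a moment inequality for cycles.

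For homogeneous assets and one noise factor, our boundary is

$$\gamma^2\ \ge\ (1-o(1))\,\frac{\omega^2}{n}\sqrt{\frac Hp}\qquad\text{and}\qquad\gamma^2\ \gg\ H^{-3/2}, \tag{3}$$

under the assumptions of Section 2.1. Here $\gamma^2=p^{-1}\sum_ic_i^2$, and $H$ is the effective number of independent draws of the factor in a day. Common noise is therefore visible only within a window of time scales. If it renews too quickly, too few trades share the same draw and it looks idiosyncratic. If it renews too slowly, it looks like systematic risk. The constant in the first condition is exact, although the noise distribution is unspecified.

Section 2 gives the model and the statistics. Section 3 states the results and compares them with existing diagnostics. Section 4 concludes. All proofs are in the Appendix.

## 2 Theoretical setup

### 2.1 The benchmark model

Let $\delta_{it}=1$ if asset $i$ trades at stamp $t$, and $\delta_{it}=0$ otherwise. The *design* consists of $T$, trading probabilities $q_i\in(0,1]$, noise bounds $\omega_i\in(0,1]$, an autocorrelation $\phi\in[0,1)$, and a tolerance $\varepsilon$. It is known and may vary with $p$. All limits are as $p\to\infty$. Put

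$$n_i=q_iT,\qquad \tau=\frac{1+\phi^2}{1-\phi^2},\qquad H=\frac T\tau .$$

BMN's serially independent noise has $\phi=0$ and $H=T$. Synchronous sampling has $q_i=1$, while large $T$ approximates Poisson sampling.

Define

$$\tilde c_i=\frac{\sqrt{n_i}\,c_i}{(pH)^{1/4}\omega_i},\qquad B=\sum_{i=1}^p\tilde c_i'\tilde c_i,\qquad \alpha=\frac1{H^2\sqrt p}\sum_{i=1}^p\frac{n_i}{\omega_i^2}. \tag{4}$$

The eigenvalues $\beta_1\ge\beta_2\ge\cdots$ of $B$ are the strengths of the noise factors. The number $\alpha$ measures how much noise the price factors can conceal. Fix an integer $L\ge3$.

**Assumption 1.** $X^*$ follows (1), with $|\mu_{is}|\le L$ and $(\sigma_s\sigma_s')_{ii}\le L$.

**Assumption 2.**

- The process $g$ has dimension at most $L$ and is independent of $X^*$. It satisfies $Eg_t=0$, $Eg_sg_t'=\phi^{|s-t|}I$ and $E|g_t|^4\le L$. Moreover, $|\mathrm{Cov}(g_{ks}g_{k's'},g_{kt}g_{k't'})|\le L\phi^h$ whenever $h=\min(t,t')-\max(s,s')\ge1$.
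- There is a $\sigma$-field $\mathcal F$, containing $X^*$ and $g$, given which the $\eta_{it}$ are independent with mean zero. They satisfy $E(\eta_{it}^2\mid\mathcal F)\le\omega_i^2$ and $E(|\eta_{it}|^r\mid\mathcal F)\le(Lr\omega_i)^r$ for all $r\ge3$.
- For every $i$, $|c_i|\le L\omega_i$ and $|\tilde c_i|^2\le\varepsilon\beta_1$.

**Assumption 3.** The $\delta_{it}$ are independent Bernoulli$(q_i)$ variables, independent of $\mathcal F$ and $\eta$. Further, $\varepsilon\to0$ and, for every $i$,

$$\frac1{n_i}+\frac1H\le\varepsilon\omega_i^2,\qquad \sqrt{\frac Hp}\le\varepsilon n_i,\qquad \frac{n_i}{\omega_i^2}\le\varepsilon\sum_{j}\frac{n_j}{\omega_j^2}. \tag{5}$$

Assumption 1 allows any number of price factors, time-varying loadings, leverage and rough volatility. In Assumption 2 the conditional variances of $\eta_{it}$ may move together arbitrarily below their bounds, so commonality in spreads is permitted *under the null*. The last condition in that assumption prevents one asset from carrying a fixed fraction of the leading factor. Some such condition is needed, since a factor that loads on one asset is not common.

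For a fixed common noise level, (5) amounts to $H\to\infty$, $\min_i n_i\to\infty$, $p\min_i n_i^2/H\to\infty$ and $\max_i n_i/\sum_jn_j\to0$. There is no upper bound on $p$. With $\phi=0$, the expected number $n_in_j/T$ of stamps shared by two assets may tend to zero.

Among the models satisfying these assumptions, let $\mathcal P_0$ contain those with $c=0$ and let $\mathcal P_1(\beta)$ contain those with $\beta_1\ge\beta$. The minimax risk over tests $\psi$ is

$$\mathcal R(\beta)=\inf_\psi\Big\{\sup_{\mathcal P_0}E\psi+\sup_{\mathcal P_1(\beta)}E(1-\psi)\Big\},$$

where an empty supremum is zero.

### 2.2 Testing methodology

We form residuals, filter out the frictionless price, and multiply the resulting cross-products around cycles of assets. The data are never synchronized.

#### 2.2.1 Residuals

Fix an integer $m\ge2$ and put

$$\bar\tau=\lceil\tau\rceil,\qquad \ell=(m^3+3m^2)\bar\tau,\qquad J=\lfloor T/\ell\rfloor,\qquad v=(pJ)^{-1/2}.$$

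Form $J$ consecutive blocks of $\ell$ stamps. Each consists, in order, of a pilot segment, a left segment, a center $\mathcal S$ and a right segment. The center has $m^3\bar\tau$ stamps, and each of the other segments has $m^2\bar\tau$.

Let $\bar X_{ib}$ be the average recorded price of asset $i$ in the pilot segments of the blocks $b'$ with $|b'-b|\le\sqrt\varepsilon\,\omega_i^2H$. Set $\chi_{ib}=1$ if there is such a price, and $\chi_{ib}=\bar X_{ib}=0$ otherwise. At the non-pilot stamps of block $b$, define

$$R_{it}=w_i\chi_{ib}\delta_{it}(X_{it}-\bar X_{ib}),\qquad w_i^2=\frac v{q_i\omega_i^2}.$$

Collect these in $R_{ib}\in\mathbb R^\ell$, with zeros at the pilot stamps.

#### 2.2.2 Removing the frictionless price

For $x\in\mathbb R^\ell$, let $\bar x_-$ and $\bar x_+$ be its averages over the left and right segments. Let $A_0$ be the symmetric matrix with

$$x'A_0x=\sum_{s,t\in\mathcal S}\phi^{|s-t|}(x_{s\wedge t}-\bar x_-)(x_{s\vee t}-\bar x_+). \tag{6}$$

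Put $A=A_0/\|A_0\|_F$. Define $A_1$ by omitting the terms $s=t$ in (6) and dividing by the same number $\|A_0\|_F$. With $\Gamma=(\phi^{|s-t|})_{s,t\le\ell}$, let

$$\kappa=\frac{\sqrt{HJ}}T\operatorname{tr}(A\Gamma),\qquad\kappa_1=\frac{\sqrt{HJ}}T\operatorname{tr}(A_1\Gamma).$$

Write $\iota_r$ for the indicator vector of the positions $r,\dots,\ell$. Throughout, $C$ and $c$ denote positive constants depending only on $L$ and $m$.

**Lemma 2.1.** *We have $A\iota_1=0$, $\iota_r'A\iota_r=0$ for all $r$, and $|A_{st}|\le C/\ell$. The matrix $A_1$ has the same properties and a zero diagonal. For large $p$,*

$$|\kappa|\le1,\quad \kappa=1-O(m^{-1/2}),\quad \kappa_1=1-\tfrac1\tau+O(m^{-1/2}),\quad\|A_1\|_F^2=1-\tfrac1\tau+O(m^{-1/2}),$$

*with absolute implied constants.*

Proof: See Appendix A.1.

Because trading probabilities are constant within a block, the first identity cancels the pilot price from the conditional mean of $R_{ib}'AR_{jb}$ for $i\neq j$. The second cancels the quadratic covariation of $X^*$. The bound on $\kappa$ says that these two cancellations cost almost no signal.

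#### 2.2.3 Putting the pieces together

Let $U_1=\sum_{i,b}R_{ib}'A_1R_{ib}$. For $k\ge2$, with $i_{k+1}=i_1$, let

$$U_k=\sum_{\substack{i_1,\dots,i_k\\ \text{distinct}}}\ \sum_{\substack{b_1,\dots,b_k\\ \text{distinct}}}\ \prod_{a=1}^kR_{i_ab_a}'A\,R_{i_{a+1}b_a}. \tag{7}$$

Each asset enters a cycle twice, so the unknown signs of the loadings cancel. Against strength $\beta\le1$ we use

$$S=\sum_{k=1}^{\bar k}\frac{\beta^k}{2k}U_k, \tag{8}$$

where $\bar k\ge2$ is the maximal cycle length.

## 3 The limits of detection

### 3.1 Detection boundary and minimax risk

Let $\mathcal G$ be generated by $\mathcal F$ and by the pairs $(\delta_{it},\eta_{it})$ at the pilot stamps. Let $Z_k$ be the infeasible version of $U_k$ in which $R_{it}$ is replaced by the pure noise $\zeta_{it}=w_i\delta_{it}\eta_{it}$. Put $\kappa_k=\kappa^k$ for $k\ge2$. The first lemma bounds the whole effect of the latent price.

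**Lemma 3.1.** *Under Assumptions 1–3, for large $p$, there is a $\mathcal G$-measurable $\rho\ge0$ such that, for all $k\ge1$,*

$$E\big(|U_k-\kappa_k\operatorname{tr}B^k-Z_k|\ \big|\ \mathcal G\big)\le(Ck)^{3k}(1+\beta_1)^k\rho(1+\rho)^{k-1}.$$

*Moreover, $E\rho\le C(\varepsilon^{1/8}+\sqrt x+x)$, where $x=\alpha/(1+\beta_1)$.*

Proof: See Appendices A.2 and A.3.

**Lemma 3.2.** *Under Assumptions 1–3 and given $\mathcal G$, the $Z_k$ are centered. Their variances are at most $2\|A_1\|_F^2$ for $k=1$ and at most $2k$ for $k\ge2$. For fixed $k$, these bounds are attained up to $o(1)$ if $E(\eta_{it}^2\mid\mathcal F)=(1-o(1))\omega_i^2$ uniformly. Every fixed conditional mixed moment differs by a deterministic $o(1)$ bound from that of independent centered normal variables with the same variances.*

Proof: See Appendix A.4.

Combining these lemmas with two lower bounds gives our main result.

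**Theorem 3.1.** *Under Assumptions 1–3, for any positive sequence $\beta$,*

$$\mathcal R(\beta)\to0\quad\Longleftrightarrow\quad\liminf\beta\ge1\ \text{ and }\ \beta/\alpha\to\infty.$$

Proof: See Appendices A.5 and A.6.

For homogeneous assets and one factor, $\beta_1=n\gamma^2\omega^{-2}\sqrt{p/H}$ and $\beta_1/\alpha=\gamma^2H^{3/2}$. This gives (3). The next theorem describes what is achievable below the threshold. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.2.** *Under Assumptions 1–3, suppose that $\alpha\to0$, and fix $\beta\in(0,1)$. Then*

$$\mathcal R(\beta)=2\Phi(-\Omega/2)+o(1),\qquad \Omega^2=-\tfrac12\log(1-\beta^2)-\frac{\beta^2}{2\tau}.$$

*Tests based on $S$ come arbitrarily close to this risk when $\bar k$ and then $m$ are chosen large enough.*

Proof: See Appendices A.5 and A.6.

For $\tau=1$, the quantity $\Omega$ is the one found by Onatski, Moreira, and Hallin (2013) for complete Gaussian samples with unknown variance. Our least favorable model is the bid-ask bounce of Roll (1984), with a weak common component in the direction of trades. Its frictionless price is known. Hence, when $\alpha\to0$, not knowing $X^*$ has no asymptotic minimax cost.

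### 3.2 Unknown memory and factor strengths

The threshold is unchanged when the memory of the factors is unknown, provided that $\varepsilon$ and $\alpha$ are polynomially small.

**Theorem 3.3.** *Suppose that $\phi$ is only known to lie in an interval over which $\tau$ varies by a factor of at most $p^L$. Suppose that Assumptions 1–3 hold throughout the interval with the same $\varepsilon$, and that $\varepsilon+\alpha\le p^{-1/L}$ there. For every fixed $\beta>1$, a single test is uniformly consistent against the union of the classes $\mathcal P_1(\beta)$, each defined at its own value of $\phi$.*

The strengths of all the factors above the threshold can also be recovered. Set $\beta_j=0$ when $j$ exceeds the number of factors.

**Theorem 3.4.** *Under Assumptions 1–3, suppose that $\alpha\to0$. There are estimators $\hat\beta_j$ such that*

$$\max_{j\le L}\big|\max(\hat\beta_j,1)-\max(\beta_j,1)\big|\to0$$

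*in probability, uniformly over the models with $\beta_1\le L$.*

Proofs: See Appendix A.7.

### 3.3 Comparing different procedures

Consider homogeneous assets, one noise factor and $\phi=0$.

*Eigenvalue plots.* With synchronous data, the realized covariance divided by $2T$ contains the integrated covolatility divided by $2T$. A pervasive price factor thus contributes an eigenvalue of order $p/T$, which the noise factor dominates only if $\gamma^2\gg1/T$. Theorem 3.1 replaces this requirement by $\gamma^2\gg T^{-3/2}$.

*Signature plots.* The average return depends on the noise loadings only through their average. Our results require nothing of that average.

*Pairwise estimates.* Two assets share about $n^2/T$ stamps. At the first boundary in (3), their noise correlation is of order $\sqrt{T/p}/n$. This is $p^{-1/2}$ times the standard error of a pairwise estimate. Detection remains possible when $n^2/T\to0$, in which case most pairs share no stamp at all.

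## 4 Conclusion

Under our assumptions, a noise factor can be detected precisely when it is strong enough to stand out from the idiosyncratic noise and short-lived enough to stand out from systematic risk. The first requirement is a sharp phase transition, with an explicit minimax risk below it. The tests need neither synchronization nor a factor model for the frictionless returns.

The results are asymptotic, and we have not examined finite-sample performance. They rely on exogenous trading at constant rates, known variance bounds, and conditional serial independence of the idiosyncratic noise. They concern the presence and strength of noise factors, and do not address recovery of individual loadings.

## Appendix

We repeatedly use $\ell\asymp\tau$, $J\asymp H$, $1/H\le\varepsilon$, $\operatorname{tr}B\le L\beta_1$ and $1/(2\tau)\le1-\phi\le2/\tau$.

### A.1 The filter

The bilinear form associated with (6) vanishes when either argument is constant, so $A\iota_1=0$. Take $x=\iota_r$. If $r\le s\wedge t$, the second bracket in (6) is zero, and otherwise the first is zero. Hence $\iota_r'A\iota_r=0$. Both arguments apply to $A_1$. Its quadratic form contains only products of distinct coordinates, so its diagonal is zero.

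Let $\Gamma_{\mathcal S}$ equal $\Gamma$ on $\mathcal S\times\mathcal S$ and zero elsewhere. Since $\sum_{h\in\mathbb Z}\phi^{2|h|}=\tau$ and $\sum_h|h|\phi^{2|h|}\le\tau^2$,

$$\ell\tau-4m^2\bar\tau\tau\le m^3\bar\tau\tau-\tau^2\le\|\Gamma_{\mathcal S}\|_F^2\le\|\Gamma\|_F^2\le\ell\tau. \tag{9}$$

Expanding (6) gives $x'\Gamma_{\mathcal S}x$ and three terms involving $\bar x_\pm$. In $\sum_{s,t}\phi^{|s-t|}x_{s\wedge t}$ and $\sum_{s,t}\phi^{|s-t|}x_{s\vee t}$, each coordinate has a coefficient of at most $4\tau$. The three terms therefore have Frobenius norms at most $4\tau\sqrt m$, $4\tau\sqrt m$ and $4\tau m$. Their entries are at most 4 in absolute value and vanish on $\mathcal S\times\mathcal S$.

It follows that $\|A_0\|_F\ge\|\Gamma_{\mathcal S}\|_F\ge\tau$, which gives the entrywise bounds. Together with (9), it also follows that

$$\|A_0-\Gamma\|_F\le14m^{-1/2}\sqrt{\ell\tau}. \tag{10}$$

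The same computation bounds the distance from $\|A_0\|_FA_1$ to $\Gamma-I$. The remaining claims follow from (9), (10), and the identities

$$\frac{\sqrt{HJ}}T=\frac{\sqrt{J\ell/T}}{\sqrt{\ell\tau}},\qquad \|\Gamma-I\|_F^2=\operatorname{tr}\{(\Gamma-I)\Gamma\}=\|\Gamma\|_F^2-\ell,$$

because $J\ell/T\le1$ tends to one. ∎

### A.2 Decomposition of the residuals

For a non-pilot stamp $t$ in block $b$, let $x_{it}$ be $X^*_{it}$ minus its value at the start of the block. Put $a_i=w_iq_i$ and

$$e_{it}=\chi_{ib}(X^*_{it}+c_ig_t-\bar X_{ib}),\qquad M_{it}=a_i\chi_{ib}(x_{it}+c_ig_t),$$

$$\xi_{it}=w_i(\delta_{it}-q_i)e_{it}-(1-\chi_{ib})\zeta_{it}.$$

All these arrays, and $\zeta$, are set to zero at pilot stamps. Then $R_{it}=a_ie_{it}+\zeta_{it}+\xi_{it}$, and $a_ie_{it}-M_{it}$ is constant over the non-pilot stamps of a block. By Lemma 2.1 we may replace $R$ by $M+\zeta+\xi$ in every $U_k$.

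The array $M$ is $\mathcal G$-measurable. Given $\mathcal G$, the pairs $(\zeta_{it},\xi_{it})$ are independent and centered. From (4),

$$a_ic_i=(H/J)^{1/4}T^{-1/2}\tilde c_i,\qquad\sum_ia_i^2|c_i|^2\le\frac{C\beta_1}T,\qquad\sum_ia_i^2\le\frac{C\alpha H^{3/2}}T. \tag{11}$$

Let $M_b$ be the $p\times\ell$ matrix with rows $M_{ib}'$. For $y\in\{\zeta,\xi\}$, define

$$V^y_{ib}=\frac1\ell\sum_{t\in b}E(y_{it}^2\mid\mathcal G),\qquad\|y\|_*^4=\sum_{i,b}(V^y_{ib})^2,\qquad\|M\|_*^4=\sum_b\|M_b\|_F^4.$$

Finally, put

$$D=(\kappa\,\tilde c_i\tilde c_j')_{i,j\le p},\qquad\Delta_b=M_bAM_b'-\frac DJ,\qquad d^2=\Big\|\sum_b\Delta_b\Big\|_F^2+\sum_b\|\Delta_b\|_F^2.$$

**Lemma A.1.** *We have $\|\zeta\|_*\le1$, $E\|\xi\|_*^4\le C\sqrt\varepsilon\,(1+\beta_1)$, and*

$$E\|M\|_*^4+Ed^2+E\Big(\operatorname{tr}\sum_b\Delta_b\Big)^2\le C(\alpha+\sqrt\varepsilon\,\beta_1)^2.$$

*The same holds with $(A_1,\kappa_1)$ in place of $(A,\kappa)$.*

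*Proof.* The first claim follows from $V^\zeta_{ib}\le v$.

The number $N$ of prices in $\bar X_{ib}$ is binomial, with mean at least $c\sqrt\varepsilon\,\omega_i^2n_i\ge c\,\varepsilon^{-1/2}$. Thus $P(\chi_{ib}=0)\le C\varepsilon$ and $E(N^{-2};N\ge1)\le2E(N+1)^{-1}\le C\sqrt\varepsilon$. These prices are recorded within calendar time $C\sqrt\varepsilon\,\omega_i^2$ of the block.

Condition on the trading times. Apply the Burkholder–Davis–Gundy inequality to the price part of $e_{it}$, and conditional independence to its idiosyncratic part. This gives

$$Ee_{it}^4\le C(\sqrt\varepsilon\,\omega_i^4+|c_i|^4).$$

Since $E(\xi_{it}^2\mid\mathcal G)\le v(e_{it}^2/\omega_i^2+1-\chi_{ib})$,

$$E\|\xi\|_*^4\le C\sqrt\varepsilon+\frac Cp\sum_i\frac{|c_i|^4}{\omega_i^4}.$$

By Assumption 2 and (5), $|c_i|^2/\omega_i^2\le\min(L^2,\varepsilon p|\tilde c_i|^2)$. The last term is therefore at most $C\varepsilon\beta_1$.

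Minkowski's inequality and (11) give

$$(E\|M_b\|_F^4)^{1/2}\le C\ell\sum_ia_i^2\Big(|c_i|^2+\frac1H\Big)\le C\Big(\frac{\beta_1}H+\frac\alpha{\sqrt H}\Big).$$

Squaring and summing over $b$ bounds $E\|M\|_*^4$.

Now fix a set $\mathcal B$ of blocks. Split the $(i,j)$ entry of $\sum_{b\in\mathcal B}\Delta_b$, divided by $a_ia_j$, into three parts. The indicators $\chi$ are independent of $(X^*,g)$, so we may condition on them.

*Price with price.* Let $z_{ir}$ be the increment of $X_i^*$ ending at position $r$ of the block, and put $h_{rr'}=\iota_r'A\iota_{r'}$. By Lemma 2.1,

$$x_{ib}'Ax_{jb}=\sum_{r\ne r'}h_{rr'}z_{ir}z_{jr'},\qquad|h_{rr'}|\le C\ell.$$

Summed over blocks, the terms with $r<r'$ form a stochastic integral against $X^*_j$. Its predictable integrand has second moment at most $C\ell^2/H$. The terms with $r>r'$ are treated symmetrically. By Assumption 1, this part has $L^2$ norm at most $C\ell/\sqrt H\le CTH^{-3/2}$.

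*Price with factor.* For a fixed vector $u$, $E(\sum_tu_tc_ig_t)^2\le4\tau|c_i|^2|u|^2$. Also $\sum_bE|Ax_{jb}|^2\le CT/H$. By the independence of $g$ and $X^*$, this part has $L^2$ norm at most $C(|c_i|+|c_j|)T/H$.

*Factor with factor.* Let $g_b$ be the matrix with rows $g_t'$, $t\in b$. Then $Eg_b'Ag_b=\operatorname{tr}(A\Gamma)I$, and (11) gives $D_{ij}/J=a_ia_j\operatorname{tr}(A\Gamma)c_ic_j'$. The entries of $g_b'Ag_b$ have $L^2$ norm at most $C\ell$. By Assumption 2, the covariance of corresponding entries in blocks $b$ and $b'$ is at most $C\ell^2e^{-|b-b'|}$. The centered sum therefore has $L^2$ norm at most $C\ell\sqrt J\le CT\sqrt\varepsilon$. Replacing $\chi_{ib}\chi_{jb}$ by one costs at most $CJ\ell\sqrt\varepsilon$. This part has $L^2$ norm at most $C|c_i||c_j|T\sqrt\varepsilon$.

Since $H^{-1}\le H^{-3/4}\varepsilon^{1/4}$, the whole entry has $L^2$ norm at most $Cf_if_j$, where

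$$f_i=a_i\sqrt T\,(H^{-3/4}+\varepsilon^{1/4}|c_i|),\qquad\sum_if_i^2\le C(\alpha+\sqrt\varepsilon\,\beta_1).$$

This bounds the trace, and it bounds $E\|\sum_{b\in\mathcal B}\Delta_b\|_F^2$ uniformly in $\mathcal B$. The average of $\|\sum_{b\in\mathcal B}\Delta_b\|_F^2$ over all subsets $\mathcal B$ is $d^2/4$. Only properties shared by $A$ and $A_1$ were used. ∎

### A.3 Proof of Lemma 3.1

Set

$$\rho=\varepsilon^{1/4}+\frac{d+d_1+(1+\|\xi\|_*)(\|\xi\|_*+\|M\|_*)}{1+\beta_1},$$

where $d_1=|\sum_{i,b}M_{ib}'A_1M_{ib}-\kappa_1\operatorname{tr}B|$. Lemma A.1 and the Cauchy–Schwarz inequality give the bound on $E\rho$.

Let $k\ge2$, and call each factor in (7) a *link*. Expand every link into ten types. These are $D_{ij}/J$, $\Delta_{b,ij}$, and the eight products $y_{ib}'A\tilde y_{jb}$ with $y,\tilde y\in\{M,\zeta,\xi\}$ not both equal to $M$. This splits $U_k$ into $10^k$ sums.

*The two leading sums.* The sum with only $\zeta\zeta$ links is $Z_k$. The sum with only $D$ links is

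$$\frac{J(J-1)\cdots(J-k+1)}{J^k}\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_aD_{i_ai_{a+1}}.$$

The prefactor differs from one by at most $k^2/J$. Tuples with a repeated asset would contribute at most $k^2\sum_i|\tilde c_i|^4(\operatorname{tr}B)^{k-2}$. The sum therefore differs from $\kappa^k\operatorname{tr}B^k$ by at most $Ck^2\varepsilon(L\beta_1)^k$.

*Decoupling the other sums.* We use the color-coding device of Alon, Yuster, and Zwick (1995). Give each asset and each block an independent uniform color in $\{1,\dots,k\}$. The event that $i_a$ and $b_a$ have color $a$ for every $a$ has probability $k^{-2k}$ if the indices are distinct as in (7), and probability zero otherwise.

Each sum is thus $k^{2k}$ times the average over colorings of $\operatorname{tr}(Q_1\cdots Q_k)$. Here $Q_a$ is link $a$ summed over the blocks of color $a$. Its rows are the assets of color $a$ and its columns are those of color $a+1$, taken cyclically.

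Given $\mathcal G$ and the colors, the $Q_a$ are independent, because they use disjoint blocks. Let $F_a$ be the conditional expectation of $Q_a\otimes Q_a$. The conditional second moment of the trace is then

$$\operatorname{tr}(F_1\cdots F_k)\le\prod_{a=1}^k\|F_a\|_F. \tag{12}$$

Call $\|F_a\|_F^{1/2}$ the *weight* of link $a$. The weights are bounded as follows.

- A $D$ link has weight at most $\|D\|_F\le C\beta_1$.
- A $\Delta$ link has weight at most $\|\sum_{b\text{ of color }a}\Delta_b\|_F$. By symmetrization and Khintchine's inequality, its $L^k$ norm over colorings is at most $C\sqrt k\,d$.
- For $y,\tilde y\in\{\zeta,\xi\}$, the entry of $F_a$ in row $(i,i')$ and column $(j,j')$ vanishes unless $i=i'$ and $j=j'$. In that case it is at most $C\sum_bV^y_{ib}V^{\tilde y}_{jb}$. The weight is at most $C\|y\|_*\|\tilde y\|_*$.
- For a $yM$ link, the entry vanishes unless $i=i'$. Since $|(AM_{jb})_s|\le C|M_{jb}|/\sqrt\ell$, it is then at most $C\sum_bV^y_{ib}|M_{jb}||M_{j'b}|$ in absolute value. The weight is at most $C\|y\|_*\|M\|_*$. The same holds for an $My$ link.

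Hence $D$ and $\zeta\zeta$ links have weight at most $C(1+\beta_1)$. Every other weight has $L^k$ norm over colorings at most $C\sqrt k\,(1+\beta_1)\rho$.

It remains to find a small factor when a cycle contains both $D$ and $\zeta\zeta$ links and no others. In such a cycle, some $D$ link directly follows a $\zeta\zeta$ link. Only the rows $(i,i)$ of its matrix $F_a$ then enter the trace in (12). Their squared Frobenius norm is at most

$$\sum_i\Big(\sum_jD_{ij}^2\Big)^2\le\beta_1^2\sum_i|\tilde c_i|^4\le L\varepsilon\beta_1^4.$$

That link may therefore be given weight $C\varepsilon^{1/4}\beta_1\le C(1+\beta_1)\rho$. Hölder's inequality over colorings now proves the lemma for $k\ge2$.

For $k=1$, the $MM$ term is within $d_1$ of $\kappa_1\operatorname{tr}B$, and the $\zeta\zeta$ term is $Z_1$. The other terms are conditionally centered, since $A_1$ has a zero diagonal. Their conditional variances are at most

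$$C\sum_{i,b}V^y_{ib}V^{\tilde y}_{ib}\le C\|y\|_*^2\|\tilde y\|_*^2\qquad\text{or}\qquad C\sum_{i,b}V^y_{ib}|M_{ib}|^2\le C\|y\|_*^2\|M\|_*^2.$$

This proves the remaining case. ∎

### A.4 Proof of Lemma 3.2

We argue conditionally on $\mathcal G$. Regard each pair $(i,b)$ as an edge in the complete bipartite graph of assets and blocks. The vectors $\zeta_{ib}$ on distinct edges are independent and centered, with diagonal covariance matrices bounded by $vI$.

For $k\ge2$, each cycle with $2k$ edges appears $2k$ times in $Z_k$, always with the same value because $A$ is symmetric. Distinct cycles are orthogonal. There are at most $(pJ)^k/(2k)$ of them, and each has second moment at most $v^{2k}$. Hence the variance is at most $2k$. For $k=1$ it is at most $2pJv^2\|A_1\|_F^2=2\|A_1\|_F^2$. The same calculations give the asymptotic equalities.

Expand a fixed mixed moment, first without factors $Z_1$. Bound every entry of $A$ by $C/\ell$, and assign a factor $\ell^{-1/2}$ to each of the two edges involved. An edge used $r$ times then contributes at most

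$$\ell^{-r/2}\sum_{t_1,\dots,t_r\in b}\big|E\zeta_{it_1}\cdots\zeta_{it_r}\big|\le C_r\sum_{1\le j\le r/2}v^j\Big(\frac v{q_i\ell}\Big)^{r/2-j}, \tag{13}$$

where $j$ counts the distinct stamps. By (5), $v/(q_i\ell)\le C\varepsilon$. The contribution is therefore zero for $r=1$, $O(v)$ for $r=2$, and $o(v)$ for $r>2$.

Suppose that the union of the cycles has $e$ edges, $u$ asset vertices and $u'$ block vertices. Every vertex has degree at least two, so $u,u'\le e/2$. There are finitely many shapes, and each contributes

$$O(p^uJ^{u'}v^e)=O(p^{u-e/2}J^{u'-e/2}).$$

A shape is negligible unless every degree is two and every edge is used exactly twice. In that case the cycles coincide in pairs, and different pairs share no vertex. Dropping the last restriction changes the sum by $O(1/p+1/J)$. What remains is Wick's formula for independent normal variables.

A term of $Z_1$ uses one edge twice, at distinct stamps. Such an edge has $j\ge2$ in (13). It contributes zero for $r<4$, $O(v^2)$ for $r=4$, and $o(v^2)$ for $r>4$. Count it as two parallel edges. The preceding argument then shows that, in a surviving shape, it is isolated and carries exactly two terms of $Z_1$. Wick's formula follows again. ∎

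### A.5 Tests that attain the boundary

It suffices to consider arbitrary sequences of models and to pass to subsequences. Fix $\beta\in(0,1]$, suppose that $\alpha\to0$, and put

$$\Omega_{\bar k}^2=\sum_{k=1}^{\bar k}\frac{\beta^{2k}}{2k}-\frac{\beta^2}{2\tau}.$$

Write $o_m(1)$ for terms that vanish as first $p\to\infty$ and then $m\to\infty$, with $\bar k$ fixed. If $\beta_1$ is bounded, Lemma 3.1 gives

$$S=\theta+Z+o_p(1),\qquad\theta=\sum_{k=1}^{\bar k}\frac{\beta^k\kappa_k\operatorname{tr}B^k}{2k},\qquad Z=\sum_{k=1}^{\bar k}\frac{\beta^kZ_k}{2k}. \tag{14}$$

By Lemma 3.2 and the method of moments, $Z$ is conditionally asymptotically normal, with variance at most $\Omega_{\bar k}^2+o_m(1)$.

Under the null, $\theta=0$. If $\liminf\beta_1\ge\beta$, Lemma 2.1 gives $\theta\ge\Omega_{\bar k}^2-o_m(1)$. This is uniform in the size of $\beta_1$, because the $O(m^{-1/2}\beta_1)$ error in the first term is absorbed by the second term. If $\beta_1\to\infty$, Lemma 3.1 shows that $S\to\infty$ in probability.

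Reject when $S>\Omega_{\bar k}^2/2$. Both limiting error probabilities increase with the variance of $Z$, so the risk is at most $2\Phi(-\Omega_{\bar k}/2)+o_m(1)$. Letting $\bar k\to\infty$ gives the upper bound in Theorem 3.2. For $\beta=1$ we have $\Omega_{\bar k}\to\infty$, so the risk tends to zero.

Now let $\beta$ be a sequence with $\liminf\beta\ge1$ and $\beta/\alpha\to\infty$. Along bounded subsequences $\alpha\to0$, and the preceding test applies.

If instead $\beta\to\infty$, choose $m$ so that $\kappa\ge1/2$, and reject when $U_2>\beta^2/8$. Under the null, Lemmas 3.1 and 3.2 give $U_2=O_p((1+\alpha)^2)=o_p(\beta^2)$. Under the alternative they give $U_2\ge(\kappa^2-o_p(1))\beta_1^2$. This proves sufficiency in Theorem 3.1. ∎

### A.6 Lower bounds

**Common noise that looks idiosyncratic.** Fix $\beta<1$ and take $X^*=0$. Let the total noise be $\omega_i\epsilon_{it}$, with $\epsilon_{it}=\pm1$. Under the null these signs are independent and symmetric.

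Under the alternative, draw independent symmetric signs $x_i$. Let $g$ be a stationary symmetric Markov chain on $\{-1,1\}$ with autocorrelation $\phi$. Given $(x,g)$, let the $\epsilon_{it}$ be independent with means $\sqrt{s_i}\,x_ig_t$, where

$$s_i=\beta\sqrt{H/p}\big/n_i\le\varepsilon.$$

For each $x$ this model has $c_i=\omega_i\sqrt{s_i}\,x_i$, $\tilde c_i^2=\beta/p$, and idiosyncratic variance $\omega_i^2(1-s_i)$. The covariances of products of $g$ in Assumption 2 are zero, and (5) implies $1/p\le\varepsilon$. The model therefore belongs to $\mathcal P_1(\beta)$.

The likelihood ratio of the mixture is

$$\Lambda=E_{x,g}\prod_{i,t}\big(1+\delta_{it}\epsilon_{it}\sqrt{s_i}\,x_ig_t\big).$$

Put $a=q_is_i=\beta/\sqrt{pT\tau}$ and $\bar a=\operatorname{artanh}a$. Using two independent copies of $(x,g)$, we find

$$E_0\Lambda^2=E\prod_{i,t}(1+ax_iy_t)=(1-a^2)^{pT/2}\,E\exp\Big(\bar a\sum_ix_i\sum_ty_t\Big),$$

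where $y$ is a symmetric two-state chain with autocorrelation $\phi^2$, independent of $x$.

Let $P$ be the transition matrix of $y$, and let $G=\operatorname{diag}(e^{z/2},e^{-z/2})$. Then $Ee^{z\sum_ty_t}\le\lambda^{T-1}\cosh z$, where $\lambda$ is the larger eigenvalue of $GPG$. It solves $\lambda^2-(1+\phi^2)\lambda\cosh z+\phi^2=0$ and equals one at $z=0$. For $z\ge0$, implicit differentiation gives

$$(\log\lambda)'=\frac{\tau\sinh z}{\sqrt{1+\tau^2\sinh^2z}}\le\tau\tanh z\le\tau z.$$

Hence $Ee^{z\sum_ty_t}\le e^{T\tau z^2/2}$ for all $z$. Gaussian linearization gives $E\exp\{u(\sum_ix_i)^2/2\}\le(1-up)^{-1/2}$ for $0\le u<1/p$. Consequently,

$$E_0\Lambda^2\le e^{-\beta^2/(2\tau)}(1-\bar a^2pT\tau)^{-1/2}=e^{\Omega^2}+o(1). \tag{15}$$

Since $(E_1\psi)^2\le E_0\Lambda^2\,E_0\psi$, no test is consistent. The classes $\mathcal P_1(\beta)$ decrease in $\beta$, so $\liminf\beta\ge1$ is necessary in Theorem 3.1.

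For the exact risk, pass to a subsequence along which $1/\tau$ converges. In the present models the variance bounds of Lemma 3.2 are attained. By (14), $S$ is asymptotically normal with variance $\Omega_{\bar k}^2+o_m(1)$. Its mean is zero under the null and $\Omega_{\bar k}^2+o_m(1)$ under the alternative.

Let $f(s)=\min\{\exp(s-\Omega_{\bar k}^2/2),K\}$. Then

$$E_0(\Lambda-f(S))^2=E_0\Lambda^2-2E_1f(S)+E_0f(S)^2.$$

Let $p$, $m$ and $K$ tend to infinity in that order. By (15), the upper limit is at most $e^{\Omega^2}-e^{\Omega_{\bar k}^2}$, which vanishes as $\bar k\to\infty$.

Under the null, $\Lambda$ therefore converges in law to the exponential of a $N(-\Omega^2/2,\Omega^2)$ variable. Hence

$$\mathcal R(\beta)\ge E_0\min(1,\Lambda)=2\Phi(-\Omega/2)+o(1).$$

This completes the proof of Theorem 3.2.

**Common noise that looks like systematic risk.** Suppose that $\beta/\alpha$ is bounded along a subsequence. Put $\gamma^2=(\beta/\alpha)H^{-3/2}$. Under both hypotheses, let all assets share one frictionless price started from $N(0,1)$, and let the $\eta_{it}$ be independent $N(0,\omega_i^2)$.

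Under the alternative, the price is a standard Brownian motion, $c_i=\gamma$, and $g$ is a stationary Gaussian autoregression with coefficient $\phi$ and unit variance. Then $\beta_1=\beta$, and (5) gives the conditions on the loadings for large $p$. Under the null, $c=0$ and the Brownian motion has variance rate $1+2\gamma^2T(1-\phi)$. This is at most $1+4\gamma^2H$, which tends to one.

Under both hypotheses, the data are obtained by the same randomization from the common path, which is the price plus the common noise. Let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices of its increments. Both dominate $I/T$, and their diagonals agree. At lag $h\ge1$ they differ by $\gamma^2(1-\phi)^2\phi^{h-1}$ in absolute value.

The symmetrized Kullback–Leibler divergence of the increments is therefore at most

$$\frac{T^2}2\|\Sigma_1-\Sigma_0\|_F^2\le\gamma^4T^3(1-\phi)^3\le8(\beta/\alpha)^2.$$

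Given the increments, the first level of the path is normal with variance $1+o(1)$ under both hypotheses. Its conditional mean is zero under the null, and has $L^2$ norm at most $\gamma$ under the alternative. It thus adds $o(1)$ to the divergence $\mathrm{KL}$ of the alternative from the null.

The sum of the two error probabilities of any test is at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6), which stays bounded away from zero. So $\beta/\alpha\to\infty$ is necessary. This completes the proof of Theorem 3.1. ∎

### A.7 Proofs of Theorems 3.3 and 3.4

**Theorem 3.3.** Cover the range of $\tau$ by a geometric grid with ratio $1+1/m$. The grid has $O(\log p)$ points. For two autocorrelations $\phi$ and $\phi'$,

$$\sum_{h\in\mathbb Z}(\phi^{|h|}-\phi'^{|h|})^2=\tau+\tau'-2\,\frac{1+\phi\phi'}{1-\phi\phi'}\le|\tau-\tau'|.$$

Build the statistic at the grid point nearest the truth, and compute $\kappa$ with the true $H$ and $\Gamma$. By this inequality and (10), we still have $|\kappa|\le1$ and $\kappa=1-O(m^{-1/2})$. Lemma 3.1 and the variance bounds remain valid. Their proofs use the grid value only through the algebraic properties in Lemma 2.1 and the orders of the block and window lengths.

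Choose $m$ and $\beta'>1$ so that $\kappa\ge1/2$ and $\kappa\beta\ge\beta'^2$ for large $p$. Let $k=\lceil(\log\log p)^2\rceil$, so that $(Ck)^{3k}=p^{o(1)}$. Reject if $U_k>\beta'^k$ at some grid point.

With $u=1/(16L)$, Markov's inequality gives $P(\rho>p^{-u})\le Cp^{-u}$. Under the null, Lemmas 3.1 and 3.2 bound the rejection probability at each grid point by

$$8k\beta'^{-2k}+p^{-u+o(1)}=o(1/\log p).$$

The size therefore tends to zero. Under the alternative, $(1+\beta_1)^k\le(4\kappa\beta_1)^k$. The same lemmas give $U_k\ge(1-o_p(1))(\kappa\beta_1)^k$ at the nearest grid point, so the power tends to one. ∎

**Theorem 3.4.** Let $\hat\beta$ minimize

$$\max_{2\le k\le\bar k}k^{-2}\Big|U_k-\sum_{j=1}^Ly_j^k\Big|$$

over $L\ge y_1\ge\cdots\ge y_L\ge0$. Take $m$ large enough that $\kappa>0$. By Lemmas 3.1 and 3.2 and Chebyshev's inequality, the criterion at $y_j=\kappa\beta_j$ is at most $K$ with probability at least $1-2K^{-2}-o(1)$. On that event,

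$$\Big|\sum_j\hat\beta_j^k-\sum_j(\kappa\beta_j)^k\Big|\le2Kk^2,\qquad2\le k\le\bar k. \tag{16}$$

Two ordered vectors whose power sums differ by at most $2Kk^2$ for *all* $k\ge2$ have the same coordinates above one. Otherwise, after cancelling equal coordinates, the largest remaining one would make the difference grow exponentially.

By compactness, for each $K$ there is a $\bar k$ such that (16) implies $|\max(\hat\beta_j,1)-\max(\kappa\beta_j,1)|\le1/K$ for all $j$. Finally, $|\kappa\beta_j-\beta_j|=O(m^{-1/2})$. Letting $K$, $\bar k$ and $m$ increase sufficiently slowly with $p$ proves the theorem. ∎
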